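# An Exact Correlation Increase Theorem for the Blind Separation of Any Number of Non-negative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative least-correlated component analysis (nLCA) rests on the fact that non-negative mixing raises the correlation of two non-negative sources. We determine how far this principle extends to $N$ sources in the noise-free model, with mixing of arbitrary sign and without pure samples. The sources minimize the joint correlation among non-negative mixtures with any number of channels if and only if one copositivity condition holds. For unit-mean $p$-scattered sources, the condition is guaranteed when $p^2\le N-1-\eta$, where $\eta$ measures the covariances, and this threshold is exact. Under a condition on pairs of samples with disjoint supports, one convex program followed by linear algebra recovers the sources. For every $N\ge4$, we give sources that are recovered in this way but are not even a local optimum of the standard volume criteria.

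## 1 Introduction

In multichannel imaging, a pixel often records several biomarkers at once. Their spatial patterns are non-negative and usually correlated, so separation cannot rely on independence. Wang, Wang, Chan and Chi [1] proved that non-negative mixing of two such sources increases their correlation coefficient. They recovered both sources by minimizing that coefficient, provided that each source has a *pure sample*, at which it alone is active.

The main extensions replace correlation by a volume under a linear normalization. This was done for $N$ sources in [2]. Pure samples were then relaxed to the sufficiently scattered condition [3–6], and a quantitative form of that condition gives robustness to noise [7]. The scale-free correlation criterion has recently reappeared, with a ridge term, as normalized maximum-volume factorization [8]. We know of no identifiability theory for it without pure samples. The closest necessary and sufficient result is that of Dorrell, Latham and Whittington [9]. It concerns a regularized autoencoder, and its condition depends on the mixing matrix.

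This paper gives such a theory for the correlation criterion without a ridge term. The conditions involve the sources alone. Several ideas are borrowed. Bounding a determinant through the dual cone of the data follows [3, 4]. Obtaining an exact condition by allowing extra outputs is the principle of the Kiefer–Wolfowitz theorem [10], and is also used in [9]. Our convex program is related to the ellipsoid methods of [11, 12].

Section 2 states the model, the theorems and two methods. Section 3 compares correlation with volume on explicit examples. The proofs are in Section 4.

## 2 Least-Correlated Component Analysis of N Sources

Let $\mathbf s[n]\in\mathbb R^N$, $n=1,\dots,L$, be the source samples, where $N\ge2$. The observations and the $M\ge N$ outputs are

$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad \mathbf y[n]=\mathbf W\mathbf x[n]=\mathbf B\mathbf s[n],\qquad \mathbf B=\mathbf{WA}.$$

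Write

$$\mathbf G=\frac1L\sum_n\mathbf s[n]\mathbf s[n]^T=\mathbf D+\mathbf E,$$

where $\mathbf D$ is the diagonal part and contains the source powers. Let $\mathbf e_j$ be the $j$th unit vector and put $\mathbf c_j=\mathbf E\mathbf e_j$. Let $K$ be the cone generated by the samples. Its dual is

$$K^*=\{\mathbf b:\ \mathbf b^T\mathbf s[n]\ge0\text{ for all }n\},$$

so the outputs are non-negative exactly when every row of $\mathbf B$ lies in $K^*$.

For $\mathbf B\ne\mathbf 0$, let $\mu_1,\dots,\mu_N$ be the $N$ largest eigenvalues of $\frac1L\sum_n\mathbf y[n]\mathbf y[n]^T$, and let $\bar\mu$ be their mean. Define the *joint correlation* $\rho(\mathbf y)\in[0,1]$ through the classical sphericity ratio:

$$1-\rho(\mathbf y)^2=\frac{\mu_1\cdots\mu_N}{\bar\mu^N}=\frac{\det\mathbf G\,\det\mathbf P}{(\operatorname{tr}(\mathbf{GP})/N)^N},\qquad \mathbf P=\mathbf B^T\mathbf B.\tag{1}$$

For $N$ outputs of equal power, (1) is the determinant of the matrix of uncentered correlation coefficients. For two such non-negative outputs, $\rho$ is the coefficient used in [1]. Let $\rho_s$ be the joint correlation of the sources scaled to unit power, so that $1-\rho_s^2=\det\mathbf G/\det\mathbf D$.

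### 2.1 Model Assumptions

We always assume the following.

- (A1) The sources are non-negative and linearly independent.
- (A2) $\mathbf A$ has full column rank. Its signs and row sums are unrestricted.

The central condition and its strict form are as follows.

- (C) $\mathbf b^T\mathbf E\mathbf b\ge0$ for every $\mathbf b\in K^*$.
- (C+) In addition, $\mathbf b^T\mathbf E\mathbf b>0$ whenever $\mathbf b\in K^*$ has a negative entry.

Condition (C) says that a non-negative combination of the sources has at least as much power as its separate terms together.

To measure scattering, put

$$S_p=\{\mathbf v:\ \mathbf 1^T\mathbf v\ge p\|\mathbf v\|\},\qquad C_p=S_p\cap\mathbb R^N_+ .$$

The sources are *$p$-scattered*, for $p\ge1$, if $C_p\subseteq K$ [5, 7]. The case $p=1$ means that every source has a pure sample. For $N\ge3$, sufficient scattering is equivalent to $p$-scattering for some $p^2<N-1$ [7].

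Theorems 2(b) and 3 measure scattering after the normalization of [1, Remark 2]:

- (A3) Every source has mean one.

Under (A3),

$$\mathbf E=\mathbf 1\mathbf 1^T-\mathbf I+\mathbf F,\tag{2}$$

where $\mathbf F$ is the covariance matrix with its diagonal set to zero. Define

$$\beta=-\lambda_{\min}(\mathbf F)\ge0,\qquad \eta=\max\Big\{\beta,\ \max_j\|\mathbf F\mathbf e_j\|^2\Big\}.$$

### 2.2 Theory and Methods

**Method 1 (Direct minimization).** Fix $M\ge N$. Minimize $\rho(\mathbf y)$ over the demixing matrices $\mathbf W$ that give non-negative outputs, not all zero.

We say that Method 1 *identifies the sources* if, at every minimizer, each output is a non-negative multiple of a single source and every source occurs.

**Theorem 1 (Exact Correlation Increase Theorem).** The following are equivalent.

1. Condition (C) holds.
2. $\rho(\mathbf y)\ge\rho_s$ for every $M\ge N$ and every real $\mathbf B\neq\mathbf 0$ with non-negative outputs.
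3. The same inequality holds for $M=N+1$.

Under (C), equality holds exactly when $\mathbf B^T\mathbf B$ is a positive multiple of $\mathbf D^{-1}$ and every row $\mathbf b$ of $\mathbf B$ satisfies $\mathbf b^T\mathbf E\mathbf b=0$. Under (C+), Method 1 identifies the sources for every $M$. If $\mathbf B$ has non-negative entries, then $\rho(\mathbf y)\ge\rho_s$ even without (C).

Section 4.1 contains the proof. For $N=M=2$ and outputs of equal power, the last assertion is Theorem 1 of [1]. The next result concerns exactly $N$ outputs.

**Theorem 2.** Let $M=N$.

(a) If the unit-power sources are a local minimizer for Method 1, then $\mathbf c_j\in K$ for all $j$.

(b) Assume (A3), $\beta<1$, and $p$-scattering with $p^2<N-1-\beta$. If $\mathbf c_j\in K$ for all $j$, then (C+) holds. In this regime, therefore, local optimality, identification and the $N$ linear feasibility tests $\mathbf c_j\in K$ are equivalent.

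(c) The unit-power sources remain a local minimizer under every repetition of their samples if and only if each source has a pure sample. In that case (C+) holds.

The proof is in Section 4.2. By part (c), the pure-sample hypothesis of [1] is the weakest possible one that refers to $K$ alone. Any weaker hypothesis must also involve the correlations. The next theorem gives the exact trade-off in terms of $\eta$.

**Theorem 3 (Scattering threshold).**

(a) Assume (A3) and $p$-scattering. If $p^2\le N-1-\eta$, then (C) holds. If $p^2<N-1-\eta$, or if $p=1$, then (C+) holds.

(b) Let $N\ge3$, $\eta_0>0$ and $\max\{1,N-1-\eta_0\}<p^2\le N-1$. There are unit-mean $p$-scattered sources with $\eta<\eta_0$ that violate (C). If $\eta_0>1/(N-2)$, they can be chosen so that they are not even a local minimizer for $M=N$.

Section 4.3 proves both parts. For uncorrelated sources $\eta=0$, and the threshold is that of sufficient scattering.

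We now turn to computation. Call $(n,m)$ a *disjoint pair* if $\mathbf s[n]$ and $\mathbf s[m]$ have no active source in common. For such a pair,

$$\mathbf T_{nm}=\mathbf s[n]\mathbf s[m]^T+\mathbf s[m]\mathbf s[n]^T$$

has zero diagonal. Consider two conditions.

- (D1) $\mathbf E$ is a non-negative combination of the matrices $\mathbf T_{nm}$ of disjoint pairs.
- (D2) These matrices span all symmetric matrices with zero diagonal.

Pure samples of all the sources imply both.

**Method 2 (Convex method).** Keep $N$ linearly independent channels, so that $\mathbf A$ is invertible.

1. Maximize $\log\det\mathbf Q$ over positive definite $\mathbf Q$, subject to
$$\mathbf x[n]^T\mathbf Q\,\mathbf x[m]\ge0\ \text{ for all }n,m,\qquad \frac1L\sum_n\mathbf x[n]^T\mathbf Q\,\mathbf x[n]=N.$$
Call the solution $\mathbf Q_\star$, and put $\mathbf z[n]=\mathbf Q_\star^{1/2}\mathbf x[n]$.
2. Find the space of symmetric matrices $\mathbf H$ such that $\mathbf z[n]^T\mathbf H\mathbf z[m]=0$ whenever $\mathbf z[n]^T\mathbf z[m]=0$.
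3. Project the $\mathbf z[n]$ onto the unit eigenvectors of a generic such $\mathbf H$, with signs chosen to make the outputs non-negative.

**Theorem 4.** The solution $\mathbf Q_\star$ exists and is unique. The matrix $\mathbf A^T\mathbf Q_\star\mathbf A$ is diagonal if and only if (D1) holds. Under (D1) and (D2), Method 2 in exact arithmetic returns the unit-power sources up to order. Under the same conditions, (C) holds and Method 1 identifies the sources for every $M$.

The proof is in Section 4.4.

**Remark 1.** Method 1 covers all sufficiently scattered unit-mean sources after a blind preprocessing step. Append the sample $\sqrt{tL}\,\bar{\mathbf x}$, where $\bar{\mathbf x}=\mathbf A\mathbf 1$ is the observed mean. The cone $K$ is unchanged, and $\mathbf E$ becomes a positive multiple of $\mathbf 1\mathbf 1^T-\mathbf I+\mathbf F/(1+t)$. The proof of Theorem 3(a) uses (A3) only through (2). It therefore gives (C+) as soon as $1+t>\eta/(N-1-p^2)$.

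**Remark 2.** For $N=2$, the condition $\mathbf c_1,\mathbf c_2\in K$ forces a pure sample of each source. This is immediate if $E_{12}>0$, and if $E_{12}=0$ the sources have disjoint supports. The pure-sample hypothesis of [1] is thus necessary for two sources.

## 3 Examples and Discussion

The standard volume criteria maximize $|\det\mathbf B|$ over square matrices with rows in $K^*$, under one of two normalizations. For a positive vector $\mathbf m$, these are

$$\mathbf B\mathbf m=\mathbf m\quad\text{as in [2, 6]},\qquad \mathbf B^T\mathbf m'=\mathbf m',\ \ m_k'=1/m_k,\quad\text{as in [4, 5]}.\tag{3}$$

The first example has four sources (rows) and eight samples (columns):

$$\begin{bmatrix}0&0&3&0&2&4&0&9\\0&0&0&3&4&2&9&0\\1&0&1&0&0&1&9&3\\0&1&0&1&1&0&3&9\end{bmatrix}.\tag{4}$$

For $N>4$, add $N-4$ sources, each active alone at one new sample and zero elsewhere.

**Proposition 5.** These sources satisfy (D1) and (D2), so both methods recover them. For every positive $\mathbf m$ and either normalization in (3), they are not a local maximizer of the volume. No rescaling makes them sufficiently scattered.

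The verification is in Section 4.5. Together with Remark 1, this shows that least correlation, used with or without the appended sample, covers strictly more than the sufficient scattering guarantee for unit-mean sources.

The second example shows that sufficient scattering alone is not enough for the plain correlation criterion. Take the six permutations of $(3,1,0)$ as samples. After scaling to the unit simplex, their convex hull is cut out by $v_j\le3/4$, whereas the inscribed circle only reaches $v_j=2/3$. The samples are therefore sufficiently scattered. Now add five more copies of $(3,1,0)$. Then $\mathbf c_1$ is proportional to $(0,21,6)$, which has negative inner product with $(3,-1,3)\in K^*$. By Theorem 2(a), the sources are not a local minimizer.

Some questions remain open. For $M=N$, condition (C) is sufficient for optimality and $\mathbf c_j\in K$ is necessary, but we have proved their equivalence only in the regime of Theorem 2(b). For $M=N$, the threshold of Theorem 3 is proved sharp only when $\eta_0>1/(N-2)$. Measurement noise and the ridge term of [8] are not treated.

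## 4 Appendix

Put $q=\sqrt{N-p^2}$. We use two standard facts. First, $S_p^*=S_q$. Second, if two closed convex cones have a common interior point, the dual of their intersection is the sum of their duals. In particular, $C_p^*=S_q+\mathbb R^N_+$; see [7].

### 4.1 Proof of Theorem 1

By (1), the inequality $\rho(\mathbf y)\ge\rho_s$ is equivalent to

$$\det(\mathbf{DP})\le(\operatorname{tr}(\mathbf{GP})/N)^N.\tag{5}$$

Apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf D^{1/2}\mathbf P\mathbf D^{1/2}$. It gives

$$\det(\mathbf{DP})\le(\operatorname{tr}(\mathbf{DP})/N)^N,$$

with equality exactly when $\mathbf P$ is a positive multiple of $\mathbf D^{-1}$. If $\mathbf b_i$ are the rows of $\mathbf B$, then

$$\operatorname{tr}(\mathbf{GP})-\operatorname{tr}(\mathbf{DP})=\sum_i\mathbf b_i^T\mathbf E\mathbf b_i.$$

Every term is non-negative under (C). The same is true if $\mathbf B$ has non-negative entries, because $\mathbf E$ does. This proves (5) in both cases, and also the equality statement.

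Statement 2 clearly implies statement 3. Assume statement 3 and let $\mathbf b\in K^*$. Append the row $\sqrt\varepsilon\,\mathbf b^T$ to $\mathbf D^{-1/2}$. Then $\mathbf P=\mathbf D^{-1}+\varepsilon\mathbf b\mathbf b^T$, and (5) reads

$$1+\varepsilon\,\mathbf b^T\mathbf D\mathbf b\le(1+\varepsilon\,\mathbf b^T\mathbf G\mathbf b/N)^N.$$

Comparing first-order terms as $\varepsilon\downarrow0$ gives $\mathbf b^T\mathbf E\mathbf b\ge0$.

Finally, assume (C+). The value $\rho_s$ is attained by the unit-power sources, padded with zero outputs. At any minimizer, the equality conditions force $\mathbf B$ to be non-negative and $\mathbf B^T\mathbf B$ to be diagonal and nonsingular. Hence each row has at most one non-zero entry, and no column vanishes. ∎

### 4.2 Proof of Theorem 2

(a) If $\mathbf c_j\notin K$, there is $\mathbf u\in K^*$ with $\mathbf c_j^T\mathbf u<0$. Take $\mathbf B=\mathbf I+\varepsilon\mathbf e_j\mathbf u^T$ and scale the outputs to unit power. They are non-negative, and

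$$\frac{1-\rho(\mathbf y)^2}{1-\rho_s^2}=\frac{(1+\varepsilon u_j)^2D_{jj}}{(\mathbf e_j+\varepsilon\mathbf u)^T\mathbf G(\mathbf e_j+\varepsilon\mathbf u)}=1-\frac{2\varepsilon\,\mathbf c_j^T\mathbf u}{D_{jj}}+O(\varepsilon^2).$$

This exceeds one for small $\varepsilon>0$, so the sources are not a local minimizer.

(b) Since $\beta<1$, we may increase $p$ so that $N-2\le p^2<N-1-\beta$. A vector $\mathbf v\in S_p$ then has at most one negative entry. Indeed, two negative entries would give $\mathbf 1^T\mathbf v<\sqrt{N-2}\,\|\mathbf v\|$.

Let $\mathbf b\in K^*$, and consider the convex set

$$Z=\{\mathbf v\in S_p:\ \mathbf b^T\mathbf v<0\}.$$

Since $C_p\subseteq K$, every point of $Z$ has a negative entry. Thus $Z$ is covered by the disjoint, relatively open sets $S_p\cap\{v_j<0\}$. Being connected, it lies in one of them.

For that index $j$, the vector $\mathbf b$ belongs to the dual of $S_p\cap\{v_j\ge0\}$. Hence

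$$\mathbf b=\mathbf u+w\mathbf e_j,\qquad \mathbf u\in S_q,\quad w\ge0.$$

By (2),

$$\mathbf u^T\mathbf E\mathbf u\ge(q^2-1-\beta)\|\mathbf u\|^2.\tag{6}$$

Since $E_{jj}=0$, we have

$$\mathbf b^T\mathbf E\mathbf b=\mathbf u^T\mathbf E\mathbf u+2w\,\mathbf c_j^T\mathbf b.$$

The last term is non-negative because $\mathbf c_j\in K$. Also $q^2>1+\beta$, and $\mathbf u\ne\mathbf 0$ whenever $\mathbf b$ has a negative entry. This proves (C+). The stated equivalences follow from part (a) and Theorem 1.

(c) If every source has a pure sample, then $K=K^*=\mathbb R^N_+$. Condition (C+) then holds for all multiplicities of the samples.

Conversely, add $r$ copies of $\mathbf s[n]$. This leaves $K$ unchanged and turns $\mathbf c_j$ into a positive multiple of

$$L\mathbf c_j+r\,s_j[n]\big(\mathbf s[n]-s_j[n]\mathbf e_j\big).$$

Apply part (a) and let $r\to\infty$. Since $K$ is closed, $\mathbf s[n]-s_j[n]\mathbf e_j\in K$. This also holds trivially when $s_j[n]=0$. By linearity, $K$ is closed under setting any coordinate to zero. No source vanishes identically, so $K$ contains every $\mathbf e_j$. A non-negative combination of non-negative samples can equal $\mathbf e_j$ only if some sample is a positive multiple of $\mathbf e_j$. ∎

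### 4.3 Proof of Theorem 3

(a) The case $p=1$ is covered by Theorem 2(c). Otherwise $q^2\ge1+\eta$. Write $\mathbf b\in K^*\subseteq C_p^*$ as $\mathbf u+\mathbf w$, with $\mathbf u\in S_q$ and $\mathbf w\ge\mathbf 0$. Since $\mathbf F\mathbf e_j$ is orthogonal to $\mathbf e_j$,

$$(\mathbf{Eu})_j=\mathbf 1^T\mathbf u-(\mathbf e_j-\mathbf F\mathbf e_j)^T\mathbf u\ge\Big(q-\sqrt{1+\|\mathbf F\mathbf e_j\|^2}\Big)\|\mathbf u\|\ge0.$$

Thus $\mathbf w^T\mathbf E\mathbf u\ge0$. Also $\mathbf w^T\mathbf E\mathbf w\ge0$. By (6),

$$\mathbf b^T\mathbf E\mathbf b\ge(q^2-1-\eta)\|\mathbf u\|^2,$$

which gives both assertions.

(b) Choose $\tau$ with

$$N-1-p^2<\tau<\eta_0,\qquad \tau\le N-2.$$

If $\eta_0>1/(N-2)$, choose it so that also $\tau\ge1/(N-2)$. Then $\tau>0$ and $q^2<1+\tau$.

*Reduction.* We shall construct a matrix $\mathbf F$ with $\eta\le\tau$, its associated $\mathbf E$ from (2), and a vector $\mathbf u$ with the following properties.

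- (i) $\mathbf 1^T\mathbf u>q\|\mathbf u\|$.
- (ii) $\mathbf c_1^T\mathbf u<0$ if $\tau\ge1/(N-2)$, and $\mathbf u^T\mathbf E\mathbf u<0$ otherwise.
- (iii) There are finitely supported probability measures on $K_{\mathbf u}=\{\mathbf v\ge\mathbf 0:\ \mathbf u^T\mathbf v\ge0\}$ whose means tend to $\mathbf 1$ and whose off-diagonal second moments tend to those in $\mathbf E$.

This is enough. Add the finitely many generators of $K_{\mathbf u}$ as atoms of small mass, approximate all masses by positive rationals, and list the atoms with the corresponding multiplicities. The resulting samples generate $K_{\mathbf u}$, which is full-dimensional by (i).

Now rescale the sources to have mean one. The cone becomes $K_{\mathbf u'}$, with $\mathbf u'$ arbitrarily close to $\mathbf u$. By (i), $\mathbf u'\in S_q$, so $C_p\subseteq K_{\mathbf u'}$. The strict inequalities in (ii) and $\eta<\eta_0$ persist. Since $\mathbf u'\in K^*$, the conclusions follow from Theorems 1 and 2(a).

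In Cases 1 and 2 below, the column $\mathbf f=\mathbf F\mathbf e_1$ satisfies

$$\|\mathbf f\|^2=\tau,\qquad \mathbf 1^T\mathbf f=-\tau.\tag{7}$$

Put $\mathbf u_0=\mathbf e_1-\mathbf f$. Then

$$\mathbf 1^T\mathbf u_0=\|\mathbf u_0\|^2=1+\tau,\qquad \mathbf c_1=\mathbf 1-\mathbf u_0,\qquad \mathbf c_1^T\mathbf u_0=0.$$

Moreover, $\mathbf 1^T\mathbf c_1=N-1-\tau>0$, so $\mathbf c_1\neq\mathbf 0$. For small $\varepsilon>0$, the vector $\mathbf u=\mathbf u_0-\varepsilon\mathbf c_1$ therefore satisfies (i) and (ii), and $u_1=1$.

*Case 1: $1\le\tau\le N-2$.* Take $\mathbf f=(0,a,-b,\dots,-b)^T$ with $a=(N-2)b-\tau$. The function $a^2+(N-2)b^2$ is at most $\tau$ at $b=\tau/(N-2)$ and at least $\tau$ at $b=1$. Some $b$ in this interval therefore gives (7), with $a\ge0$ and $b\le1$.

Let $\mathbf F=\mathbf e_1\mathbf f^T+\mathbf f\mathbf e_1^T$. Its least eigenvalue is $-\sqrt\tau\ge-\tau$, and its squared column norms are at most $\tau$. Thus $\eta\le\tau$.

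For (iii), put mass $\delta$ on $\mathbf e_1/\delta$ and on each of the points

$$\delta^{-1/2}\big(T\mathbf e_1+T^{-1}(1+f_k)\mathbf e_k\big),\qquad k=2,\dots,N.$$

Put the remaining mass on $\mathbf 1-\mathbf e_1$. For small $\varepsilon$ and a large fixed $T$, all these points lie in $K_{\mathbf u}$. Letting $\delta\to0$ gives the required moments.

*Case 2: $1/(N-2)\le\tau<1$.* Consider the convex set

$$\{\mathbf h\in[-1,1]^{N-1}:\ \mathbf 1^T\mathbf h=-1\}.$$

It contains a constant vector of squared norm $1/(N-1)$. It also contains a vector whose entries are $\pm1$ apart from at most one zero. Hence it contains some $\mathbf h$ with $\|\mathbf h\|^2=1/\tau$.

Put $\mathbf g=\sqrt\tau\,(1,\mathbf h^T)^T$, and give mass $1/2$ to each of the non-negative points $\mathbf 1\pm\mathbf g$. The mean is $\mathbf 1$, and

$$\mathbf F=\mathbf g\mathbf g^T-\operatorname{diag}(g_1^2,\dots,g_N^2).$$

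This matrix satisfies (7). Since $g_k^2\le\tau<1$, we have $\beta\le\tau$ and

$$\|\mathbf F\mathbf e_k\|^2=g_k^2(1+\tau-g_k^2)\le\tau.$$

Finally, $\mathbf u_0^T(\mathbf 1\pm\mathbf g)=1+\tau>0$, so (iii) holds for small $\varepsilon$.

*Case 3: $0<\tau<1/(N-2)$.* Choose $c\in(0,1/2)$ with $\tau=(2-4c)/(2+c^2)$. The vector $\mathbf u_0=(-c,1,1,0,\dots,0)^T$ then satisfies

$$(\mathbf 1^T\mathbf u_0)^2=(1+\tau)\|\mathbf u_0\|^2.$$

In the plane, take the unit vectors $\mathbf g_1=(1,0)^T$ and $\mathbf g_{2,3}=(c/2,\pm\sqrt{1-c^2/4})^T$. They satisfy $\mathbf g_2+\mathbf g_3=c\,\mathbf g_1$. For $\boldsymbol\xi$ uniform on $\{\pm1\}^2$, set

$$v_j=1+\sqrt\tau\,\mathbf g_j^T\boldsymbol\xi\quad(j\le3),\qquad v_j=1\quad(j>3).$$

These points are non-negative because $\tau(\mathbf g_j^T\boldsymbol\xi)^2\le(1-2c)(1+c)\le1$. They have mean $\mathbf 1$, and each satisfies $\mathbf u_0^T\mathbf v=2-c>0$.

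The leading $3\times3$ block of $\mathbf F$ is $\tau\big[(\mathbf g_j^T\mathbf g_k)-\mathbf I\big]$, and the other entries vanish. Hence $\beta=\tau$ and $\mathbf F\mathbf u_0=-\tau\mathbf u_0$. The non-zero squared column norms are $\tau^2c^2/2$ and $\tau^2(1-3c^2/4+c^4/4)$, both at most $\tau$. It follows that $\eta=\tau$ and

$$\mathbf u_0^T\mathbf E\mathbf u_0=0,\qquad \mathbf E\mathbf u_0=(2-c)\mathbf 1-(1+\tau)\mathbf u_0\ne\mathbf 0.$$

For small $\varepsilon>0$, the vector $\mathbf u=\mathbf u_0-\varepsilon\mathbf E\mathbf u_0$ satisfies (i)–(iii). ∎

### 4.4 Proof of Theorem 4

With $\mathbf P=\mathbf A^T\mathbf Q\mathbf A$, the program maximizes $\log\det\mathbf P$ subject to

$$\mathbf s[n]^T\mathbf P\mathbf s[m]\ge0\ \text{ for all }n,m,\qquad \operatorname{tr}(\mathbf{GP})=N.$$

The feasible set is bounded and contains $\mathbf D^{-1}$. The objective is strictly concave and tends to $-\infty$ at singular matrices. Hence there is a unique maximizer.

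By the arithmetic–geometric mean inequality, the best feasible diagonal matrix is $\mathbf D^{-1}$. The inequality constraints active there are exactly those of the disjoint pairs. All constraints are linear, so $\mathbf D^{-1}$ is optimal if and only if

$$\mathbf D+\sum_{(n,m)\ \mathrm{disjoint}}\gamma_{nm}\mathbf T_{nm}=\lambda\mathbf G$$

for some $\gamma_{nm}\ge0$ and some real $\lambda$. Comparing diagonals gives $\lambda=1$, and the remaining equation is (D1).

Now assume (D1) and (D2). The matrix $\mathbf O=\mathbf Q_\star^{1/2}\mathbf A\mathbf D^{1/2}$ is orthogonal, and

$$\mathbf z[n]=\mathbf O\mathbf D^{-1/2}\mathbf s[n].$$

The orthogonal pairs in step 2 are therefore the disjoint pairs. By (D2), a symmetric $\mathbf H$ solves the equations of step 2 exactly when $\mathbf D^{-1/2}\mathbf O^T\mathbf H\mathbf O\mathbf D^{-1/2}$ is diagonal. Equivalently, $\mathbf O^T\mathbf H\mathbf O$ is diagonal. A generic solution has distinct eigenvalues, and its unit eigenvectors are the columns of $\mathbf O$ up to sign. Step 3 thus returns $\mathbf D^{-1/2}\mathbf s[n]$ up to order.

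For $\mathbf b\in K^*$,

$$\mathbf b^T\mathbf T_{nm}\mathbf b=2(\mathbf b^T\mathbf s[n])(\mathbf b^T\mathbf s[m])\ge0,$$

so (D1) implies (C). At a minimizer of Method 1, $\mathbf B^T\mathbf B$ is diagonal and nonsingular by Theorem 1. Hence $\sum_i\mathbf b_i^T\mathbf T_{nm}\mathbf b_i=0$ for every disjoint pair, and each term vanishes. By (D2), each $\mathbf b_i\mathbf b_i^T$ is diagonal. Each output is therefore a non-negative multiple of one source, and every source occurs. ∎

### 4.5 Proof of Proposition 5

For the sources (4), the entries of $L\mathbf E$ in positions $12,13,14,23,24,34$ are $16,34,83,83,34,54$. Numbering the samples from left to right, direct calculation gives

$$L\mathbf E=\tfrac{16}9\mathbf T_{34}+17(\mathbf T_{15}+\mathbf T_{26})+\tfrac{29}9(\mathbf T_{14}+\mathbf T_{23})+\tfrac{106}9\mathbf T_{12}.$$

All six pairs are disjoint, which proves (D1). Reading the positions in the order $12,13,24,23,14,34$ shows that the six matrices are linearly independent. This proves (D2) for $N=4$.

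For $N>4$, the same identity holds. Each new sample is disjoint from all the others, and the original samples span $\mathbb R^4$. These pairs supply the remaining off-diagonal matrices.

Next, the vectors $\mathbf u^{(3)}=(-2,1,6,0)^T$ and $\mathbf u^{(4)}=(1,-2,0,6)^T$, padded with zeros if $N>4$, belong to $K^*$. For any positive $\mathbf m$, the numbers

$$d_j=(\mathbf m-m_j\mathbf e_j)^T\mathbf u^{(j)},\qquad j=3,4,$$

equal $m_2-2m_1$ and $m_1-2m_2$. Their sum is negative, so $d_j<0$ for some $j$. Fix that $j$ and write $\mathbf u=\mathbf u^{(j)}$.

Consider $\mathbf B=\mathbf I+\varepsilon(\mathbf e_j\mathbf u^T-\boldsymbol\Delta)$, where

$$\boldsymbol\Delta=\frac{\mathbf u^T\mathbf m}{m_j}\,\mathbf e_j\mathbf e_j^T\qquad\text{or}\qquad \boldsymbol\Delta=\frac{1}{m_j}\operatorname{diag}(u_1m_1,\dots,u_Nm_N).$$

These choices satisfy the first and second normalizations in (3), respectively. For small $\varepsilon>0$, the rows of $\mathbf B$ lie in $K^*$, and

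$$\det\mathbf B=1-\varepsilon d_j/m_j+O(\varepsilon^2)>1.$$

Thus $\mathbf I$ is not a local maximizer of the volume.

Finally, suppose that dividing source $k$ by $m_k$, for every $k$, made the sources sufficiently scattered. Their cone would contain $\mathbf 1-\mathbf e_j\in C_{\sqrt{N-1}}$, so $K$ would contain $\mathbf m-m_j\mathbf e_j$. This contradicts $d_j<0$. ∎
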